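# Optimal Variogram Estimation for Preferentially Clustered Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Declustering weights protect the empirical variogram against uneven sampling, but their theory assumes that the sites are chosen independently of the field. Here the sites form a Cox process whose intensity may depend on the field in an unspecified way. We assume moment and ergodicity conditions and a common, known Hölder smoothness $s$ of field and intensity. For about $n$ sites in a $d$-dimensional cube of volume $n^{c_0}$, $0<c_0<1$, we find the minimax rate for the isotropic variogram at a fixed lag, up to logarithmic factors. It is attained by signed weights built from neighbour counts at many scales, and it cannot be improved for Gaussian fields with a nugget. The accuracy of complete observation is attainable if $c_0<8s/(8s+d)$ and unattainable above this threshold. Estimators with non-negative, location-based weights lose it already above $4s/(4s+d)$. At bounded sampling density, with a uniformly Hölder intensity between known bounds, we determine the logarithm of the minimax error to first order.

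*Key words:* Cox process, declustering, minimax rate, preferential sampling, variogram

## 1. Introduction

Kriging needs a variogram, and the data from which it is estimated are seldom spread evenly. Boreholes gather where the ore is rich, and monitors where the air is polluted. The sampled values then misrepresent the field, and further sampling of the same kind does not remove the distortion.

Menezes, Garcia-Soidán & Febrero-Bande (2008) corrected the kernel variogram estimator for clustering by discounting each site according to its number of neighbours. They proved consistency for $n$ sites in a region of volume $n^{c_0}$, $0<c_0<1$, when the sites are independent of the field. They noted that the design density may in practice depend on the field, and left that case aside. It is now called preferential sampling (Diggle *et al.*, 2010).

We ask how far declustering can go under such dependence when no model is given for it. Suppose that the sites are conditionally Poisson, and that the field and the sampling intensity both have smoothness $s$. Under the moment and ergodicity conditions of section 3, the minimax root mean square error is, up to logarithmic factors,

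$$n^{-c_0/2}+n^{-\theta},\qquad \theta=\min_{m\ge1}\theta_m,\qquad \theta_m=\frac{ms\{c_0+m(1-c_0)\}}{2ms+(m-1)d}.\tag{1}$$

The first term is the error that remains when the whole region is observed. For $m\ge2$, the exponent $\theta_m$ corresponds to a preference that shows only in unusually tight groups of $m$ sites. The minimizing integer $m$ tends to infinity as $c_0\to1$.

Neighbour counts suffice to attain (1), provided that the weights may be negative. The lower bound holds within the class of isotropic Gaussian fields with a nugget, so the usual distributional assumption of geostatistics does not help. We also treat $c_0=1$, with bounded and uniformly Hölder intensity. There the non-negative weighting schemes are inconsistent, whereas ours remains consistent.

Section 2 reviews existing estimators and the origin of our tools. Section 3 lists the assumptions, and section 4 gives the estimator and the results. Section 5 evaluates the rates in an example, and section 6 contains the proofs.

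## 2. Variogram estimators

Given values $Z_i$ at sites $x_i$, most non-parametric estimators of the semivariogram at lag $u$ have the form

$$\tilde\gamma(u)=\frac12\sum_{i\ne j}w_{ij}(Z_i-Z_j)^2,\tag{2}$$

with non-negative weights that depend on the sites and sum to one. Matheron (1963) weights the pairs in a distance class equally, and Garcia-Soidán *et al.* (2004) use a kernel in the distance. Kovitz & Christakos (2004) bring in the areas of Voronoi polygons. Menezes *et al.* (2008) divide the kernel weight by $\sqrt{n_in_j}$, where $n_i$ counts the neighbours of $x_i$, and work in the mixed asymptotic framework of Hall *et al.* (1994).

Theory for preferential sampling has relied on a model for the intensity. Diggle *et al.* (2010) take its logarithm to be linear in a Gaussian field, and Pati *et al.* (2011) prove posterior consistency in a related model. The closest result is that of Lu *et al.* (2025). They show that the ordinary kernel estimator remains consistent on increasing domains when the field and the log-intensity are jointly Gaussian, with an arbitrary isotropic cross-covariance. Schliep *et al.* (2023) and Hsiao & Waller (2025) weight composite likelihoods by estimated inverse intensities, an approach for which Lu *et al.* report that guarantees are lacking. We know of no published minimax rate for the variogram under preferential sampling.

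Our tools come from the estimation of non-linear functionals of a density. Multiscale expansions into products that admit unbiased estimators, suitably truncated, are due to Kerkyacharian & Picard (1996) and Robins *et al.* (2008). On setting $c_0=0$, the exponent $\theta_2$ becomes the familiar $4s/(4s+d)$ of Birgé & Massart (1995). The pairing of polynomial approximation with moment matching follows Lepski *et al.* (1999) and, for Poisson counts, Wu & Yang (2019). Lower bounds that couple a random design density to the response appear in Robins *et al.* (2009) and Aronow & Lopatto (2026).

An additional difficulty here is that both competing fields must be exactly stationary, isotropic and Gaussian, so they cannot be assembled from separate bumps. We handle this by a percolation construction in section 6.2.

## 3. Assumptions

Fix $d\ge1$, $s>0$ and a lag $u>0$. The region is $D=[0,\lambda)^d$, where the integer $\lambda\ge4u$ tends to infinity. The nominal sampling density is $\rho\ge1$, and $n=\rho\lambda^d$.

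Write $\|X\|_q=(E|X|^q)^{1/q}$. For a random field $G$, let $[G]_q$ be the norm of $x\mapsto G(x)$ in the Hölder space $C^s(D;L^q)$. If $s\le1$, this is

$$[G]_q=\sup_x\|G(x)\|_q+\sup_{x\ne y}\frac{\|G(x)-G(y)\|_q}{|x-y|^s}.$$

In general, the derivatives up to order $\lceil s\rceil-1$ are bounded, and those of that order are Hölder with exponent $s-\lceil s\rceil+1$.

- **(A1)** $S$ and $\ell>0$ are jointly measurable random fields on $D$. Given $(S,\ell)$, the sites form a Poisson process of intensity $\rho\ell$. We observe the sites and $Z_i=S(x_i)+\varepsilon_i$. The errors are independent and identically distributed, with mean zero and variance $\tau^2\ge0$, and are independent of everything else.
- **(A2)** For every integer $q\ge1$, the quantities $[S]_q$, $[\ell]_q$, $\sup_x\|1/\ell(x)\|_q$ and $\|\varepsilon_1\|_q$ are at most $A_q$.

Nothing is assumed about the dependence between $S$ and $\ell$.

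Let $\nu$ be the law of $(x,x+u\omega)$, with $x$ uniform on $D$ and $\omega$ uniform on the unit sphere, conditioned on $x+u\omega\in D$. Both marginals of $\nu$ have density at most $(2/\lambda)^d$. Complete knowledge of the field and the nugget would give the regional semivariogram

$$\gamma_D(u)=\tau^2+\frac12\int\{S(x)-S(y)\}^2\,d\nu(x,y).$$

- **(A3)** $S$ is intrinsically stationary and isotropic. With $\gamma(|x-y|)=\tau^2+\frac12E\{S(x)-S(y)\}^2$, we have $\|\gamma_D(u)-\gamma(u)\|_2\le A_2\lambda^{-d/2}$.

For a stationary Gaussian field, the variance of $\gamma_D(u)$ is at most a constant times $\lambda^{-d}\int\operatorname{Cov}\{S(0),S(x)\}^2dx$. Thus a Gaussian Matérn field of non-integer smoothness $s$, with $\ell=e^{bS}$, satisfies (A2) and (A3) for suitable constants. The exponential covariance has $s=1/2$.

The last condition is needed only for the upper bound at bounded density. Fix $0<d_1<d_2$.

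- **(A4)** Almost surely, $d_1\le\ell\le d_2$ and the path of $\ell$ has $C^s$ norm at most $A$.

Let $\mathcal P$ be the class of models satisfying (A1)–(A3), and $\mathcal P_0$ the subclass satisfying (A4). Let $\mathcal G\subset\mathcal P_0$ consist of the models in which $S$ is a centred stationary isotropic Gaussian field and the errors are standard normal. We take $A_q\ge A\sqrt q$, with $A$ large enough in terms of $d,s,u,d_1,d_2$. The minimax error over a class is

$$\mathcal R_n(\mathcal P)=\inf_{\hat\gamma}\sup_{\mathcal P}\|\hat\gamma-\gamma(u)\|_2.$$

Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. All statements are for large $n$.

## 4. Main results

The ideal weight of a site $x$ is proportional to $1/\ell(x)$. Let $w$ be a preliminary approximation to it, and put $R=1-w\ell$, so that $1/\ell=w/(1-R)$. We replace $\{(1-z)(1-z')\}^{-1}$ by a polynomial

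$$\mathsf p(z,z')=\sum_{k+k'\le M}c_{kk'}z^kz'^{k'},$$

and estimate the resulting products scale by scale.

Assign the sites independently and uniformly to groups $\mathcal X_0,\dots,\mathcal X_{M+2}$, and put $\rho'=\rho/(M+3)$. The function $w$ may depend on $\mathcal X_0$ only.

Let $t_0\le1$ be a power of two with $\rho t_0^d\ge1$. At level $j\ge0$, divide $D$ into cubic cells of side $t_j=2^{-j}t_0$. Let $P_j$ be the orthogonal projection of $L^2(D)$ onto the functions that are polynomials of degree less than $s$ on each cell. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$, and denote their kernels by $Q_j(x,y)$. Define

$$U_j^{g,p}(x)=\frac{w(x)}{\rho'}\sum_{x_i\in\mathcal X_g}Q_j(x,x_i)Z_i^p,\qquad V_j^g(x)=I_{\{j=0\}}-U_j^{g,0}(x).$$

For $s\le1$ and $j\ge1$, the quantity $V_j^g(x)$ compares the numbers of neighbours of $x$ in two nested cells.

An index $\mathbf j$ consists of $k,k'\ge0$ with $k+k'\le M$, together with levels $j_1,\dots,j_{k+k'+2}\ge0$. Set

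$$\Gamma_{\mathbf j}=\frac12\sum_{p=0}^2(-1)^p\binom2p\int U_{j_1}^{1,p}(x)\,U_{j_2}^{2,2-p}(y)\prod_{g=3}^{k+2}V_{j_g}^g(x)\prod_{g=k+3}^{k+k'+2}V_{j_g}^g(y)\,d\nu(x,y).$$

For a threshold $\kappa\in(0,1]$, the estimator is

$$\hat\gamma(u)=\sum_{\mathbf j:\ \Pi(\mathbf j)\ge\kappa}c_{kk'}\Gamma_{\mathbf j},\qquad \Pi(\mathbf j)=\prod_{g:\ j_g\ge1}t_{j_g}.\tag{3}$$

It has the form (2), with signed weights that need not sum exactly to one.

When $\lambda^d\asymp n^{c_0}$, we choose

$$t_0\asymp\rho^{-1/(2d)},\qquad w(x)=\frac{\rho't_0^d}{1+N(x)},\qquad c_{kk'}=1,\qquad\kappa=n^{-\theta/s},\tag{4}$$

where $N(x)$ counts the points of $\mathcal X_0$ in the level-zero cell of $x$, and $M$ is a sufficiently large constant. The leading term of (3) is then a cell declustering estimator.

**Theorem 1**

*Let $\lambda^d\asymp n^{c_0}$ with $0<c_0<1$, and let $\theta$ be as in (1). With the choices (4),*

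$$\sup_{\mathcal P}\|\hat\gamma(u)-\gamma_D(u)\|_2\le n^{-\theta}(\log n)^C.$$

*Moreover,*

$$c\{n^{-c_0/2}+n^{-\theta}(\log n)^{-C}\}\le\mathcal R_n(\mathcal G)\le\mathcal R_n(\mathcal P)\le C\{n^{-c_0/2}+n^{-\theta}(\log n)^C\}.\tag{5}$$

The inequality $\theta_m>c_0/2$ is equivalent to $2s(1-c_0)>dc_0(m-1)/m^2$, whose right side is largest at $m=2$. This gives the threshold below.

**Corollary 1**

*In the setting of theorem 1, if $c_0<8s/(8s+d)$, then $\lambda^{d/2}\{\hat\gamma(u)-\gamma_D(u)\}\to0$ in mean square, uniformly over $\mathcal P$. If $c_0>8s/(8s+d)$, then $\lambda^{d/2}\mathcal R_n(\mathcal G)\to\infty$.*

Below the threshold, any limit law for $\lambda^{d/2}\{\gamma_D(u)-\gamma(u)\}$ therefore carries over to $\hat\gamma(u)$, whatever the preference.

*Remark 1.* The bounds (5) also hold when exactly $n$ sites are drawn independently from the density proportional to $\ell$.

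For the upper bound, keep a Poisson number of them, with mean $n/2$, and return zero in the exponentially unlikely event that this number exceeds $n$. This reproduces (A1) with $\ell/(2\bar\ell)$ in place of $\ell$, where $\bar\ell$ is the average over $D$. By the inequalities of Jensen and Hölder, (A2) holds with new constants. For the lower bound, a Poisson sample of intensity $2\rho\ell/d_1$ from a model in $\mathcal G$ contains $n$ such sites with probability tending to one.

### 4.1. Non-negative weights

The next result covers kernel, cell, polygonal and inverse intensity weights in (2). It includes the estimator of Menezes *et al.* (2008), for every neighbourhood radius and every small bandwidth.

**Theorem 2**

*Let the weights in (2) be non-negative functions of the sites that vanish when $|x_i-x_j|<u/2$, and that sum to one unless they all vanish. Then, for any $\rho\ge1$,*

$$\sup_{\mathcal G}\|\tilde\gamma(u)-\gamma(u)\|_2\ge c\rho^{-2s/d}.$$

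To reach the error $\lambda^{-d/2}$, such an estimator needs a density of order at least $\lambda^{d^2/(4s)}$. The threshold in corollary 1 is $\lambda^{d^2/(8s)}$, the square root of this.

### 4.2. Bounded sampling density

When $\rho=1$, theorem 2 shows that none of those estimators is uniformly consistent. Put

$$L_n=\frac{\log n}{\log\log n},\qquad\zeta=\frac{\sqrt{d_2}-\sqrt{d_1}}{\sqrt{d_2}+\sqrt{d_1}}.$$

**Theorem 3**

*Let $\rho=1$. Then both $\mathcal R_n(\mathcal G)$ and $\mathcal R_n(\mathcal P_0)$ are of the form $\zeta^{\{1+o(1)\}L_n}$. This rate is attained by (3), with the choices in section 6.1.*

To this order, the error depends only on the ratio $d_2/d_1$, and not on the dimension or the smoothness.

*Remark 2.* The lower bounds use intensities that depend on the field and on additional randomness. They do not exclude faster rates in submodels such as that of Lu *et al.* (2025). We do not determine the logarithmic factors in (5), nor the rate when the nugget is known to vanish or when field and intensity differ in smoothness.

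## 5. Numerical illustration

Table 1 evaluates the exponents in the plane for $s=1/2$. The simulations of Menezes *et al.* (2008) used an exponential variogram, which has this smoothness, and $c_0=8/9$. For these values the worst-case error is about $n^{-11/42}$ with optimal weights, and at least of order $n^{-1/18}$ with non-negative ones. The entries are asymptotic exponents, and we make no claim about small samples.

*Table 1. Exponents of $1/n$ in the root mean square error, for $d=2$ and $s=1/2$*

| $c_0$ | Complete observation | Minimax | Non-negative weights, at most | Minimizing $m$ |
|---|---|---|---|---|
| 1/2 | 0.250 | 0.250 | 0.250 | 2 |
| 2/3 | 0.333 | 0.333 | 0.167 | 2 |
| 4/5 | 0.400 | 0.300 | 0.100 | 2, 3 |
| 8/9 | 0.444 | 0.262 | 0.056 | 3 |
| 0.99 | 0.495 | 0.194 | 0.005 | 9 |

## 6. Proofs

Throughout, $T_k$ denotes the Chebyshev polynomial of degree $k$.

### 6.1. Proof of the upper bounds in theorems 1 and 3

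**Lemma 1**

*Assume (A1), (A2), $M\ge1$ and $|c_{kk'}|\le C^M$. Suppose that either*

*(a) $M$ is fixed and each moment of $w(x)$ is bounded uniformly in $x$ and $n$, or*

*(b) (A4) holds and $w$ is a fixed constant.*

*Then, for $0<\epsilon<s$,*

$$\|\hat\gamma(u)-\gamma_D(u)\|_2\le C\Delta+\frac{C^M\kappa^{-\epsilon}}{(1-2^{-\epsilon})^{M+2}}\,(\kappa^s+M^{M/2}v),$$

*where*

$$\Delta=\sup_{x,y}\big\|1-\{1-R(x)\}\{1-R(y)\}\,\mathsf p(R(x),R(y))\big\|_4,\qquad v^2=\lambda^{-d}\max_{1\le m\le M+2}\rho^{-m}\kappa^{-d(m-1)/m}.$$

*In case (b), $C$ does not depend on $M$.*

*Proof.* Let $\mathcal F$ be generated by $S$, $\ell$ and $\mathcal X_0$. Given $\mathcal F$, the other groups are independent marked Poisson processes of intensity $\rho'\ell$. Put $G_p(x)=E[\{S(x)+\varepsilon_1\}^p\mid S]$. Campbell's formula gives

$$E\{U_j^{g,p}(x)\mid\mathcal F\}=w(x)\,Q_j(G_p\ell)(x),$$

$$\operatorname{Cov}\{U_j^{g,p}(x),U_j^{g,p}(x')\mid\mathcal F\}=\frac{w(x)w(x')}{\rho'}\int Q_j(x,y)Q_j(x',y)G_{2p}(y)\ell(y)\,dy.$$

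The kernels of $P_j$ and $Q_j$ are bounded by $Ct_j^{-d}I_{\{|x-y|\le Ct_j\}}$. By Leibniz's rule and Hölder's inequality, $[G_p\ell]_q\le C_q$. Since $P_j$ reproduces Taylor polynomials of degree less than $s$,

$$\sup_x\|P_j(G_p\ell)(x)-G_p(x)\ell(x)\|_q\le C_qt_j^s.\tag{6}$$

Consider one of the three integrals in $\Gamma_{\mathbf j}$, and let $F_g$ be the factor that uses group $g$. The preceding facts give

$$\|E\{F_g(x)\mid\mathcal F\}\|_q\le\begin{cases}C_q,&j_g=0,\\ C_qt_{j_g}^s,&j_g\ge1,\end{cases}\tag{7}$$

$$\|\operatorname{Cov}\{F_g(x),F_g(x')\mid\mathcal F\}\|_q\le\frac{C_q}{\rho't_{j_g}^d}\,I_{\{|x-x'|\le Ct_{j_g}\}}.\tag{8}$$

In case (b) these hold with $q=\infty$ for $g\ge3$. In both cases, therefore, applying Hölder's inequality to a product over $g$ costs a factor of at most $C^M$.

*Order of the bias.* By conditional independence and (7),

$$\|E(\Gamma_{\mathbf j}\mid\mathcal F)\|_2\le C^M\Pi(\mathbf j)^s.\tag{9}$$

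By (6), the conditional means of $U_j^{g,p}$ sum over $j$ to $G_p(1-R)$, and those of $V_j^g$ sum to $R$. These series converge absolutely in every $L^q$, uniformly in $x$. Hence the sum of $c_{kk'}E(\Gamma_{\mathbf j}\mid\mathcal F)$ over all indices is

$$\int\Big[\tau^2+\tfrac12\{S(x)-S(y)\}^2\Big]\{1-R(x)\}\{1-R(y)\}\,\mathsf p(R(x),R(y))\,d\nu.$$

This is within $C\Delta$ of $\gamma_D(u)$ in $L^2$.

*Order of the variance.* Write $y_g\in\{x,y\}$ for the argument of $F_g$, and use primes for a second pair $(x',y')$. By conditional independence, the conditional variance of the integral is

$$\sum_{\mathcal I\ne\emptyset}\iint\prod_{g\in\mathcal I}\operatorname{Cov}\{F_g(y_g),F_g(y_g')\mid\mathcal F\}\prod_{g\notin\mathcal I}E\{F_g(y_g)\mid\mathcal F\}E\{F_g(y_g')\mid\mathcal F\}\,d\nu\,d\nu,$$

where $\mathcal I$ runs over sets of factors.

Choose $g_*\in\mathcal I$ with the smallest side $t_*$. The indicator in (8) for $g_*$ has integral at most $C(t_*/\lambda)^d$. The expected absolute value of the term for $\mathcal I$ is thus at most

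$$C^M(M+3)^{M+2}\,\lambda^{-d}\rho^{-1}\prod_{g\in\mathcal I\setminus\{g_*\}}(\rho t_{j_g}^d)^{-1}.$$

Factors of level zero in this product are at most one.

Suppose that $m\ge1$ members of $\mathcal I$ have positive level. Their sides have product at least $\Pi(\mathbf j)$, and $t_*$ is the smallest of them. The other $m-1$ sides therefore have product at least $\Pi(\mathbf j)^{(m-1)/m}$. If no member has positive level, the bound for $m=1$ applies. Summing over $\mathcal I$, we obtain

$$\|\Gamma_{\mathbf j}-E(\Gamma_{\mathbf j}\mid\mathcal F)\|_2\le C^MM^{M/2}v\qquad\text{if }\Pi(\mathbf j)\ge\kappa.\tag{10}$$

*Summation.* We have

$$\Sigma_\epsilon:=\sum_{\mathbf j}\Pi(\mathbf j)^\epsilon\le(M+1)^2(1-2^{-\epsilon})^{-M-2}.$$

At most $\kappa^{-\epsilon}\Sigma_\epsilon$ indices are retained in (3), and the sum of $\Pi(\mathbf j)^s$ over the others is at most $\kappa^{s-\epsilon}\Sigma_\epsilon$. Apply (10) to the former and (9) to the latter. ∎

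*Upper bound in theorem 1.* Put $\mu_0=\rho't_0^d\asymp\rho^{1/2}$, and let $\bar\ell(x)$ be the average of $\ell$ on the level-zero cell of $x$. Given $\ell$, the count $N=N(x)$ is Poisson with mean $\mu_0\bar\ell(x)$. Since $(1+N)^{-q}\le q!/\{(N+1)\cdots(N+q)\}$, Jensen's inequality yields

$$Ew(x)^q\le q!\,E\bar\ell(x)^{-q}\le q!\,A_q^q.$$

So case (a) applies. Also $R=w\{(1+N)/\mu_0-\ell\}$. The bounds on Poisson central moments and (A2) give

$$\|R(x)\|_q\le C_q\big(\mu_0^{-1/2}+t_0^{\min(s,1)}\big)\le C_qn^{-\epsilon_0},$$

where $\epsilon_0>0$ does not depend on $M$ or $q$.

Every monomial of $1-(1-z)(1-z')\mathsf p(z,z')$ has degree greater than $M$. Thus $\Delta\le Cn^{-1/2}$ once $M\ge1/(2\epsilon_0)$. This is at most $Cn^{-\theta}$, because $\theta\le\theta_1=1/2$.

Finally, $\lambda^d\rho^m\asymp n^{c_0+m(1-c_0)}$, so $\theta\le\theta_m$ gives

$$\lambda^{-d}\rho^{-m}\kappa^{-d(m-1)/m}\le Cn^{-2\theta}.$$

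Lemma 1 with $\epsilon=1/\log n$ proves the first assertion, and (A3) gives the upper bound in (5). ∎

*Upper bound in theorem 3.* Take $t_0=1$ and $w=2/(d_1+d_2)$. Then

$$|R|\le z_0:=\frac{d_2-d_1}{d_2+d_1}=\frac{2\zeta}{1+\zeta^2}.$$

The Fourier series of the Poisson kernel gives, for $|z|\le z_0$,

$$\frac1{1-z}=\frac{1+\zeta^2}{1-\zeta^2}\Big\{1+2\sum_{k\ge1}\zeta^kT_k(z/z_0)\Big\}.$$

Multiply the series for $z$ and $z'$, and let $\mathsf p$ be the sum of the terms $T_kT_{k'}$ with $k+k'\le M=\lfloor L_n\rfloor$. Its monomial coefficients are at most $C^M$ in absolute value, and $\Delta\le CM\zeta^M$.

Apply lemma 1(b) with $\epsilon=s/2$ and $\kappa=C_0^{-M}$, where $C_0$ is a large constant. Since $v\le n^{-1/2}\kappa^{-d/2}$, the error is at most

$$CM\zeta^M+C^M(M^M/n)^{1/2}.$$

Now $M\log M\le\log n-L_n\log\log\log n$, so the second term is $o(\zeta^M)$. Together with (A3), this gives $\mathcal R_n(\mathcal P_0)\le CL_n\zeta^{L_n}$. ∎

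### 6.2. Proof of the lower bounds in theorems 1 and 3

We use the two-point bound (Tsybakov, 2009, chapter 2). If the data laws of two models are within $1/2$ in total variation and their values of $\gamma(u)$ differ by $\epsilon$, then every estimator has root mean square error at least $\epsilon/4$ under one of them.

**Lemma 2**

*Let $a>0$, $m\ge2$ and $\Lambda=T_{m-1}(1+2/a)$. There are a random variable $\xi\in[0,a]$ and a function $\chi$ with $|\chi|=\Lambda$ such that $E\{\chi(\xi)P(\xi)\}=P(-1)$ for every polynomial $P$ of degree less than $m$. Moreover, $(1+2/a)^{m-1}\le\Lambda\le(2+4/a)^{m-1}$.*

*Proof.* Let $z_1,\dots,z_m$ be the extremal points of $T_{m-1}(2z/a-1)$ in $[0,a]$, and let $l_i$ be their Lagrange polynomials. The signs of $l_i(-1)$ alternate, so interpolating this Chebyshev polynomial gives $\sum_i|l_i(-1)|=\Lambda$. Let $\xi=z_i$ with probability $|l_i(-1)|/\Lambda$, and put $\chi(z_i)=\Lambda\operatorname{sgn}l_i(-1)$. The last claim follows from $x^k\le T_k(x)\le(2x)^k$ for $x\ge1$. ∎

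*The Gaussian fields.* Fix an integer $p>s+1+d/2$. Let $\mathcal H$ be the Sobolev space on $\mathbb R^d$ with inner product $\int f(1-\nabla^2)^pg$. Functions with disjoint supports are orthogonal in it, and its unit ball is uniformly bounded. It is the reproducing kernel space of an isotropic Gaussian Matérn field.

Let $W$ be the sum of $2^d$ independent copies of that field, one for each class of $\mathbb Z^d$ modulo $2$. Let $Y$ be an independent centred Gaussian field with covariance $e^{-|x|^2}$. For $0<\delta\le1$ and $0\le t\le1$, put

$$S^{(t)}(x)=(1+t\eta)Y(x)+\eta W(x/\delta),\qquad\eta=\delta^s.\tag{11}$$

The derivatives of order $j\le\lceil s\rceil$ of the second term have $L^q$ norm at most $C\sqrt q\,\delta^{s-j}$. Hence $[S^{(t)}]_q\le C\sqrt q$. The covariances are bounded in $L^2(\mathbb R^d)$, so (A3) also holds, uniformly in $t$ and $\delta$.

Choose a smooth $\psi\ge0$, supported in $(-1,1)^d$, with $\sum_{b\in\mathbb Z^d}\psi(\cdot-b)=1$. Choose a smooth $\phi$ with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Let $\mathcal B$ be the set of $b\in\mathbb Z^d$ for which $b+(-1,1)^d$ meets $D/\delta$. Then $|\mathcal B|\le C(\lambda/\delta)^d$.

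Suppose that $g_b$, $b\in\mathcal B$, are unit vectors of $\mathcal H$ supported in $b+(-1,1)^d$. Within a class modulo $2$ they are orthonormal. Expanding each copy of the Matérn field along the vectors of its own class gives

$$W=\sum_{b\in\mathcal B}B_bg_b+W',\tag{12}$$

where the $B_b$ are independent standard normal variables, independent of $W'$.

**Lemma 3**

*Let $m\ge2$, $0<\alpha\le(7^de)^{-2}$ and $0<\delta\le1$ depend on $n$, with $\log(1/\delta)=O(\log n)$. Put*

$$a=\Big(\frac{d_2}{d_1}-1\Big)\delta^s,\quad\Lambda=T_{m-1}(1+2/a),\quad J=\Big\lceil\frac{C_1\log n}{\log(1/\alpha)}\Big\rceil,\quad\mu=4^dd_1J\rho\delta^d.$$

*For sufficiently large constants $C_1,C_2$, the conditions*

$$\mu\le m,\qquad(\lambda/\delta)^d\,\delta^{2s}\Lambda^{-2}(C_2\mu/m)^m\to0\tag{13}$$

*imply that $\mathcal R_n(\mathcal G)\ge c\,\alpha\delta^s/(J\Lambda\log n)$.*

*Proof.* We construct a preferential sample of $S^{(0)}$ that looks like a non-preferential sample of $S^{(t)}$.

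*The two fields.* Put $h_b(y)=\psi(y-b)Y(\delta y)$, $\beta_b=\|h_b\|_{\mathcal H}$ and $g_b=h_b/\beta_b$. Apply (12) conditionally on $Y$, and consider

$$S(x)=Y(x)+\eta\sum_bB_bg_b(x/\delta)+\eta W'(x/\delta).$$

On $D$ we have $\sum_b\beta_bg_b(x/\delta)=Y(x)$. So $S$ has the law of $S^{(t)}$ if, given $(Y,W')$, the $B_b$ are independent with laws $\mathsf N_b=N(t\beta_b,1)$. It has the law of $S^{(0)}$ if they are standard normal.

Each $h_b$ is a Gaussian element of $\mathcal H$ with $E\beta_b^2\le C$, and $|\mathcal B|\le n^C$. If $K$ is a large multiple of $\sqrt{\log n}$, then $\max_b\beta_b\le K$ with probability tending to one. Take

$$t=\frac{\alpha}{4JK^2\Lambda},\qquad f_b(z)=\big\{e^{-t\beta_b(z-t\beta_b/2)}-1\big\}I_{\{|z-t\beta_b/2|\le K\}},$$

and set every $f_b$ to zero if $\max_b\beta_b>K$. Then $|f_b|\le2tK^2$.

When $\max_b\beta_b\le K$, the measure $(1+f_b)\mathsf N_b$ agrees with $N(0,1)$ on the interval in the indicator. By symmetry, the two normal laws give this interval the same mass, so $\int f_b\,d\mathsf N_b=0$. On this event, the product of the measures $(1+f_b)\mathsf N_b$ is within $2|\mathcal B|e^{-(K-1)^2/2}=o(1)$ of the standard normal law in total variation.

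*The intensity.* Declare each $b\in\mathcal B$ active with probability $\alpha$, independently of the others and of $(Y,W')$. Join two active indices if their distance in the maximum norm is at most $3$.

At most $(7^de)^J$ connected sets of size $J$ contain a given index. The probability that some component has at least $J$ members is therefore at most $|\mathcal B|\alpha^{J/2}=o(1)$. In that event, declare all indices inactive.

To each component $\mathcal K$ attach an independent copy $\xi_{\mathcal K}$ of the variable in lemma 2, and put

$$\phi_{\mathcal K}(x)=1-\prod_{b\in\mathcal K}\{1-\phi(x/\delta-b)\},\qquad\ell=d_1\Big(1+\sum_{\mathcal K}\xi_{\mathcal K}\phi_{\mathcal K}\Big).$$

The sets $D_{\mathcal K}=\{x\in D:\phi_{\mathcal K}(x)>0\}$ are disjoint, so $d_1\le\ell\le d_2$. Each point lies in the support of at most $4^d$ of the bumps. The derivatives of $\ell$ of order $1\le j\le\lceil s\rceil$ are thus at most $C\delta^{s-j}$, and $\ell$ satisfies (A2) and (A4).

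*The two models.* In model I, the $B_b$ have laws $\mathsf N_b$, independently of the active set and the $\xi_{\mathcal K}$. This model lies in $\mathcal G$, with field $S^{(t)}$.

In model II, given $Y$, $W'$, the active set and the $\xi_{\mathcal K}$, the vector $B$ has density

$$\prod_{\mathcal K}\{1+\chi(\xi_{\mathcal K})F_{\mathcal K}\},\qquad F_{\mathcal K}=\prod_{b\in\mathcal K}\{1+f_b(B_b)/\alpha\}-1,$$

with respect to $\bigotimes_b\mathsf N_b$. This is a probability density, because $F_{\mathcal K}$ has mean zero and

$$|F_{\mathcal K}|\le e^{2JtK^2/\alpha}-1\le1/\Lambda.$$

Since $E\chi(\xi)=1$, averaging over the $\xi_{\mathcal K}$ gives $\prod_{b\text{ active}}(1+f_b/\alpha)$. This is a probability density for any active set. Its average over the original Bernoulli law of the active set is $\prod_b(1+f_b)$.

Consequently, the law of $(Y,W',B)$ in model II is within $o(1)$ of the one that produces $S^{(0)}$. By maximal coupling, we can change $B$ on an event of probability $o(1)$, leaving $\ell$ unchanged, so that $S$ has exactly the law of $S^{(0)}$. The corrected model lies in $\mathcal G$, and its data law is within $o(1)$ of that of model II.

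The semivariograms of $S^{(t)}$ and $S^{(0)}$ at $u$ differ by at least $2t\eta(1-e^{-u^2})$. It therefore suffices to show that the data laws of models I and II are within $o(1)$.

*Distance between the models.* Reveal $Y$, $W'$, the active set and the $B_b$ of inactive indices. These have the same joint law in both models. Given them, the data in the different sets $D_{\mathcal K}$ and in the rest of $D$ are independent, and the last part has the same law in both models.

Fix $\mathcal K$, and let $x_1,\dots,x_N$ be the sites in $D_{\mathcal K}$. Take as reference the Poisson process of intensity $\rho d_1$ on $D_{\mathcal K}$, whose mean count is at most $\mu$. Given $\xi_{\mathcal K}=z$, the sites have density

$$\Psi(z)=e^{-z\mu'}\prod_{i=1}^N\{1+z\phi_{\mathcal K}(x_i)\},\qquad\mu'=\rho d_1\int_D\phi_{\mathcal K}\le\mu.$$

The likelihood ratio of model II to model I on $D_{\mathcal K}$ is

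$$1+\frac{E_\xi\{\chi(\xi)\Psi(\xi)\}}{E_\xi\Psi(\xi)}\,\bar F,\qquad\bar F=E_{\rm I}(F_{\mathcal K}\mid\text{sites and values}).\tag{14}$$

Given the sites, the values in model I are a Gaussian signal plus standard white noise. The signal has total variance $\eta^2\sum_i\sum_{b\in\mathcal K}g_b(x_i/\delta)^2\le C\eta^2N$. The mutual information between $(B_b)_{b\in\mathcal K}$ and the values is at most half of this. As $F_{\mathcal K}$ has prior mean zero and is bounded by $1/\Lambda$, Pinsker's inequality gives

$$E_{\rm I}(\bar F^2\mid\text{sites})\le C\eta^2\Lambda^{-2}N.\tag{15}$$

If no site has $\phi_{\mathcal K}(x_i)=1$, the values do not involve $(B_b)_{b\in\mathcal K}$, and $\bar F=0$. Otherwise $\Psi(-1)=0$. Writing $\Psi(z)=\sum_j\omega_jz^j$, lemma 2 then gives

$$E_\xi(\chi\Psi)=\sum_{j\ge m}\omega_j\big[E\{\chi(\xi)\xi^j\}-(-1)^j\big].$$

Put $a_1=d_2/d_1\ge\max(1,a)$. For $j\ge m$, we have $\Lambda a^j\le6^{m-1}a_1^j$. Hence, for any $r\ge1$,

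$$|E_\xi(\chi\Psi)|\le6^m\sum_{j\ge m}|\omega_j|a_1^j\le6^mr^{-m}e^{ra_1\mu}(1+ra_1)^N.\tag{16}$$

We also have $E_\xi\Psi\ge e^{-a_1\mu}$ and $N\le2^N$, and the reference expectation of $y^N$ is at most $e^{\mu y}$ for $y\ge1$. By (14)–(16), the chi-square divergence on $D_{\mathcal K}$ is at most

$$C^m\eta^2\Lambda^{-2}r^{-2m}e^{C\mu r^2}.$$

With $r^2=m/\mu$, this is at most $\eta^2\Lambda^{-2}(C_2\mu/m)^m$. There are at most $|\mathcal B|$ components, so the divergences sum to $o(1)$ by (13). The total variation distance therefore tends to zero. ∎

*Lower bound in theorem 1.* Fix $m\ge2$ with $\theta_m<1/2$, and define $\delta_*$ by $\delta_*^{ms}=n^{-\theta_m}$. Then

$$\lambda^d\rho^m\delta_*^{2ms+(m-1)d}\asymp1,\qquad(\rho\delta_*^d)^{m-1}\asymp n^{2\theta_m-1}.$$

Take $\alpha$ constant and $\delta=\delta_*(\log n)^{-C_3}$. Then $J\asymp\log n$, $\Lambda\asymp\delta^{-(m-1)s}$ and $\mu\to0$. The second expression in (13) is of order

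$$\lambda^d\rho^m\delta^{2ms+(m-1)d}(\log n)^m,$$

which tends to zero if $C_3$ is large. Lemma 3 gives $\mathcal R_n(\mathcal G)\ge n^{-\theta_m}(\log n)^{-C}$.

It remains to prove that $\mathcal R_n(\mathcal G)\ge c\lambda^{-d/2}$, which also covers every $\theta_m\ge1/2$. Take $\ell=d_1$, and compare the fields $W$ and $W+\sqrt t\,Y$. Given the sites, let $\Sigma_W,\Sigma_Y$ be the covariance matrices, and put $\Xi=\Sigma_W^{-1/2}\Sigma_Y\Sigma_W^{-1/2}$. Even without errors, the Kullback–Leibler divergence is at most $t^2\operatorname{tr}(\Xi^2)/4$.

The spectral density of $Y$ is bounded by a multiple of that of $W$, so $\|\Xi\|\le C$. Furthermore, $2^d\operatorname{tr}\Xi$ is the expected squared norm of the minimum-norm interpolant in $\mathcal H$ of the values of $Y$. With $\delta=1$, the function $\sum_bh_b$ is one such interpolant. Bounded overlap of the supports gives $\operatorname{tr}\Xi\le C\sum_bE\beta_b^2\le C\lambda^d$.

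The divergence is thus small when $t$ is a small multiple of $\lambda^{-d/2}$, while the semivariograms differ by $t(1-e^{-u^2})$. ∎

*Lower bound in theorem 3.* Fix $\epsilon>0$, and take

$$\delta=1,\qquad m=\lceil(1+\epsilon)L_n\rceil,\qquad\alpha=\exp(-L_n/\log L_n).$$

Then $J$ and $\mu$ are of order $(\log\log n)^2$, and $(C_2\mu/m)^m=n^{-1-\epsilon+o(1)}$. So (13) holds. Since $1+2/a=(\zeta+\zeta^{-1})/2$, we have $\Lambda\le\zeta^{-(m-1)}$. Lemma 3 gives $\mathcal R_n(\mathcal G)\ge\zeta^{\{1+\epsilon+o(1)\}L_n}$, and $\epsilon$ is arbitrary. ∎

### 6.3. Proof of theorem 2

Take $\delta=c_1\rho^{-1/d}$, where $c_1$ is a small constant with $c_1\sqrt d\le u/8$. Let $S=S^{(0)}$ be as in (11), and use (12) with the deterministic functions $g_b=\psi(\cdot-b)/\|\psi\|_{\mathcal H}$. Define two models, one for each choice of sign, by

$$\sigma_b=\pm\operatorname{sgn}\{B_bY(\delta b)\},\qquad\ell(x)=d_1\prod_{b:\ \sigma_b=1}\{1+\eta\phi(x/\delta-b)\}.$$

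For small $c_1$, both lie in $\mathcal G$, and they have the same semivariogram.

In both models, the $\sigma_b$ are independent fair signs, independent of $Y$, $W'$ and the $|B_b|$. The set $X$ of sites depends on these variables only through the signs. Therefore $(\sigma,|B|,Y,W',X)$ has the same law in the two models, and

$$S(x)=Y(x)+\eta W'(x/\delta)\pm\eta\sum_b\sigma_b|B_b|\operatorname{sgn}\{Y(\delta b)\}\,g_b(x/\delta).$$

Suppose that some site $x$ has $g_b(x/\delta)>0$. Given $X$ and the other signs, the odds of $\sigma_b=1$ are at least $(1+\eta)\exp(-C\eta\rho\delta^d)$. For small $c_1$, it follows that $E(\sigma_b\mid X)\ge c\eta$.

Let $x,y$ be sites with $|x-y|\ge u/2$. We have $E|B_b|=\sqrt{2/\pi}$ and $E\{Y(x)\operatorname{sgn}Y(z)\}=\sqrt{2/\pi}\,e^{-|x-z|^2}$. Given $X$, the expectations of half the squared difference of the two observed values therefore differ between the models by

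$$\frac{4\eta}\pi\sum_bE(\sigma_b\mid X)\{g_b(x/\delta)-g_b(y/\delta)\}\big\{e^{-|x-\delta b|^2}-e^{-|y-\delta b|^2}\big\}.\tag{17}$$

If $g_b(x/\delta)>0$, then $|x-\delta b|\le u/8$, $|y-\delta b|\ge3u/8$ and $g_b(y/\delta)=0$. The same holds with $x$ and $y$ exchanged. Every term of (17) is thus non-negative. Since $\sum_bg_b(x/\delta)=1/\|\psi\|_{\mathcal H}$, the whole expression is at least $c\eta^2$.

When the weights sum to one, the two conditional means of $\tilde\gamma(u)$ consequently differ by at least $c\eta^2$. When they all vanish, the error is $\gamma(u)\ge1$. In either case the two conditional mean square errors sum to at least $c\eta^4$. Integrating over the common law of $X$ proves the theorem, because $\eta^2=c_1^{2s}\rho^{-2s/d}$. ∎
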